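\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}
\title{\bf A Clock Suffices for Equilibrium in Two-agent Turn-based Deterministic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the existence of episodic equilibrium, in which actions depend only on the current state and a periodic clock. Consider any two-agent general-sum turn-based game with $n$ states, deterministic transitions, rewards in $[0,1]$, and a given initial state. For time-averaged utilities and every episode length $M$, the game is shown to have a pure episodic equilibrium with error at most $9n^2/M$. No ergodicity condition is needed. If the clock may run through a preamble before it starts to cycle, then a clock with at most $n$ values supports an exact pure equilibrium, whether each agent discounts or averages. For pure strategies, this clock size is optimal up to a constant factor. Explicit examples show that approximate episodic equilibria, even randomized ones with arbitrarily long episodes, can fail to exist once a third agent or a single random transition is allowed.
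\end{abstract}

\section{Introduction}

Discounted stochastic games (SGs) have stationary equilibria \citep{Shapley,Fink}. With time-averaged utilities, equilibrium may require agents to monitor past play \citep{BF}, and the recent general existence theorem of \citep{Blackwell} allows strategies to use the entire history. Sayin \citep{Sayin} proposed an intermediate concept, \emph{episodic equilibrium}, where agents see the state and their position within an episode of length $M$. He showed that repeating an equilibrium of the $M$-stage game costs a time-averaging agent $i$ at most $\delta^i/M$. Here $\delta^i$ is the spread of that agent's $M$-stage utility across initial states.

This bound leaves existence unresolved, because $\delta^i/M$ need not vanish. For instance, let each of two agents control one state, be free to stay there or move to the other state, and earn $1$ only in his own state. The state graph is complete, yet $\delta^i=M$. The question is therefore when a clock can take the place of monitoring, without assumptions that make the initial state irrelevant.

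This paper answers the question for turn-based games with deterministic transitions, known in the time-averaged case as mean-payoff games. With two agents, they belong to the switching-controller class of \citep{Sayin}. In the zero-sum case they have pure stationary equilibria \citep{EM,GKK}. Gurvich \citep{Gurvich} showed in 1988 that this fails for general-sum rewards. The results below show that a clock repairs the failure for two agents and a given initial state:
\begin{itemize}
\item A clock with at most $n=|S|$ values, consisting of a preamble and a cycle, supports an exact pure equilibrium for any mix of discounted and time-averaged utilities (Theorem~\ref{thm:exact}).
\item For time-averaged utilities, rewards in $[0,1]$, and every $M$, there is a pure $M$-episodic equilibrium with error at most $9n^2/M$ and no preamble (Theorem~\ref{thm:every}).
\end{itemize}
Three impossibility results for time-averaged utilities delimit these theorems. Pure approximate equilibria can require period $\Omega(n)$ (Theorem~\ref{thm:period}). With three agents, approximate episodic equilibria need not exist, even with randomization (Theorem~\ref{thm:three}). The same is true for two agents and a random initial state (Theorem~\ref{thm:chance}).

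The closest earlier result is that of Thuijsman and Raghavan \citep{TR}; see also \citep{BDS}. Their agents follow security strategies and punish forever after observing a deviation. Theorem~\ref{thm:exact} uses the same equilibrium path. The difference is that an episodic agent cannot remember a deviation, so a deviator may leave the path and rejoin it unnoticed, infinitely often. The proof shows that such detours never pay when the path is tied to a timetable. Comparing the state with a timed nominal trajectory goes back to Kononenko \citep{Kononenko} in differential games. The accounting uses the potentials of \citep{GKK} and is related to their use for two-person shortest-path games in \citep{BEGM24}. Periodic Markov equilibria also appear in \citep{FTV,ZGL}, in particular examples and as limit cycles of discounted value iteration.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:exact} and~\ref{sec:every} prove the existence theorems. Section~\ref{sec:limits} gives the counterexamples, and Section~\ref{sec:conclusion} lists what remains unsettled.

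\section{Turn-based Games and Episodic Equilibrium}\label{sec:model}

An $N$-agent \emph{turn-based deterministic game} has a set $S$ of $n$ states, partitioned into $S^1,\ldots,S^N$. At $s\in S^i$, agent $i$ alone selects an action $a$ from a finite nonempty set $A(s)$. Every agent $j$ receives $r^j(s,a)$, and the next state is $f(s,a)$. A behavioral strategy may randomize and may depend on the whole history. For a profile $\pi$, an initial state $s_0$, and $\gamma^i\in(0,1]$, put
\[
U^i(\pi;s_0):=\limsup_{T\to\infty}\frac{\E\big[\sum_{k<T}(\gamma^i)^k r^i(s_k,a_k)\big]}{\sum_{k<T}(\gamma^i)^k}.
\]
The case $\gamma^i=1$ is the time-averaged one. The profile is an \emph{$\epsilon$-equilibrium from $s_0$} if no agent can raise his utility by more than $\epsilon$ with any behavioral strategy. It is \emph{exact} if $\epsilon=0$.

\begin{definition}
A profile is \emph{$(K,M)$-episodic} if the action distribution at stage $k$ is a function $\pi(s_k,k)$ satisfying $\pi(s,k+M)=\pi(s,k)$ for all $s$ and all $k\ge K$. It is \emph{$M$-episodic} if $K=0$. The residue $k\bmod M$ is the \emph{substage}.
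\end{definition}

The $M$-episodic profiles are those of \citep{Sayin}. A $(K,M)$-episodic profile needs a counter with $K+M$ values that runs independently of the play. It induces a finite Markov chain, so its utilities are true limits.

The constructions use two auxiliary zero-sum games. In the $i$th, agent $i$ maximizes $r^i$ and the other agent $j$ minimizes it. The following optimality equations are standard \citep{Shapley,GKK}; a proof is included for the bound on $h^i$. Pairs are ordered lexicographically by $\preceq$.

\begin{proposition}\label{prop:gh}
Let $N=2$ and let the rewards lie in $[0,1]$. For each $i$ there are $g^i,h^i:S\to\mathbb R$ such that, with $s'=f(s,a)$,
\[
d^i(s,a):=r^i(s,a)-g^i(s)+\gamma^ih^i(s')-h^i(s),\qquad
D^i(s,a):=\big(g^i(s')-g^i(s),\,d^i(s,a)\big)
\]
satisfy
\begin{equation}\label{eq:opt}
\max_a D^i(s,a)=(0,0)\ \text{ for }s\in S^i,\qquad \min_a D^i(s,a)=(0,0)\ \text{ for }s\in S^j .
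\end{equation}
If $\gamma^i<1$, then $g^i\equiv0$. If $\gamma^i=1$, then $0\le g^i\le1$ and $|h^i|\le n$.
\end{proposition}

\begin{proof}
For $\beta<1$, the contraction principle gives $V_\beta$ such that $r^i(s,a)+\beta V_\beta(s')-V_\beta(s)$ has maximum zero over $a$ on $S^i$ and minimum zero on $S^j$. If $\gamma^i<1$, take $h^i=V_{\gamma^i}$.

Let $\gamma^i=1$. Some fixed selection of actions attains all these extrema along a sequence $\beta\to1$. From $s$, this selection leads into a cycle; let $g^i(s)$ be its mean reward. The partial sums of $r^i-g^i(s)$ along this play are eventually periodic. They are at most $n$ in absolute value, since complete cycles contribute zero. The quantity $V_\beta(s)-g^i(s)/(1-\beta)$ is their Abel mean. It therefore converges along the sequence to some $h^i(s)\in[-n,n]$. Hence
\[
r^i(s,a)+\beta V_\beta(s')-V_\beta(s)=\frac{g^i(s')-g^i(s)}{1-\beta}+r^i(s,a)-g^i(s')+h^i(s')-h^i(s)+o(1),
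\]
and comparing signs gives \eqref{eq:opt}.
\end{proof}

At each $s\in S^i$, fix a \emph{secure action} $\sigma(s)$ with $D^i(s,\sigma(s))=(0,0)$ and a \emph{punishing action} $\rho(s)$ with $D^j(s,\rho(s))=(0,0)$. By \eqref{eq:opt}, for either agent $i$,
\begin{align}
D^i(s,\sigma(s))&\succeq(0,0)\quad\text{for every }s,\label{eq:plus}\\
D^i(s,a)&\preceq(0,0)\quad\text{if }s\in S^i\text{ or }a=\rho(s).\label{eq:minus}
\end{align}

\section{Exact Equilibrium with a Clock}\label{sec:exact}

On moves that preserve $g^i$, a positive value of $d^i$ is a bonus that only the opponent can grant. The secure play collects a nonnegative bonus at every stage. If these bonuses were available at all times, an agent could use shortcuts to collect them more often. If each is available only at its scheduled stage, the secure play already collects everything on offer. The next lemma makes this precise.

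\begin{lemma}\label{lem:window}
In the setting of Proposition~\ref{prop:gh}, let $\gamma^i=1$. Let $z_p,\ldots,z_q$ be a walk that follows $\sigma$ and has $g^i(z_k)=c$ throughout. Let $(s_k,a_k)$ be a play with $g^i(s_p)\le c$ such that, for each $p\le k<q$,
\begin{equation}\label{eq:three}
s_k\in S^i,\quad\text{or}\quad a_k=\rho(s_k),\quad\text{or}\quad (s_k,a_k)=(z_k,\sigma(z_k)).
\end{equation}
Then $\sum_{k=p}^{q-1}r^i(s_k,a_k)\le\sum_{k=p}^{q-1}r^i(z_k,\sigma(z_k))+4n^2$.
\end{lemma}

\begin{proof}
Put $b_k:=d^i(z_k,\sigma(z_k))$. By \eqref{eq:plus}, $b_k\ge0$. By \eqref{eq:minus} and \eqref{eq:three}, $D^i(s_k,a_k)\preceq(0,b_k)$. Thus $g^i(s_k)$ is nonincreasing, stays at most $c$, and drops at most $n-1$ times. At a stage without a drop, $d^i(s_k,a_k)\le b_k$. At a drop, $d^i(s_k,a_k)\le 2n+1$. Telescoping $h^i$ gives
\[
\sum_k r^i(s_k,a_k)\le\sum_k(c+b_k)+(n-1)(2n+1)+2n,\qquad
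\sum_k r^i(z_k,\sigma(z_k))\ge\sum_k(c+b_k)-2n .
\]
The difference is at most $2n^2+3n-1\le4n^2$.
\end{proof}

\begin{theorem}\label{thm:exact}
Consider a two-agent turn-based deterministic game with $n$ states and any $\gamma^1,\gamma^2\in(0,1]$. For each initial state $s_0$, there is a pure $(K,M)$-episodic profile with $K+M\le n$ that is an exact equilibrium from $s_0$.
\end{theorem}

\begin{proof}
Rescale the rewards to $[0,1]$. Define the timetable by $z_0=s_0$ and $z_{k+1}=f(z_k,\sigma(z_k))$. There are $K\ge0$ and $M\ge1$ with $K+M\le n$ such that $z_{k+M}=z_k$ for $k\ge K$. The profile
\begin{equation}\label{eq:profile}
\pi(s,k):=\begin{cases}\sigma(s)&\text{if }s=z_k,\\ \rho(s)&\text{otherwise}\end{cases}
\end{equation}
is $(K,M)$-episodic and generates the timetable. Let $(s_k,a_k)$ be any play that can result when agent $i$ alone deviates. It satisfies \eqref{eq:three} at every stage.

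Suppose $\gamma^i<1$. Since $g^i\equiv0$, relations \eqref{eq:plus}--\eqref{eq:three} give
\begin{equation}\label{eq:pointwise}
d^i(s_k,a_k)\le d^i(z_k,\sigma(z_k))\quad\text{for all }k.
\end{equation}
On every play from $s_0$ we have $\sum_k(\gamma^i)^kr^i(s_k,a_k)=h^i(s_0)+\sum_k(\gamma^i)^kd^i(s_k,a_k)$. So the deviation does not pay.

Suppose $\gamma^i=1$. By \eqref{eq:plus}, $g^i(z_k)$ is nondecreasing, and hence equals a constant $c$ for $k\ge K$. At each stage, either $s_{k+1}=z_{k+1}$ or $g^i(s_{k+1})\le g^i(s_k)$. Induction gives $g^i(s_k)\le g^i(z_k)$. Lemma~\ref{lem:window} therefore applies from stage $K$. Over any horizon, the deviation gains at most $K+4n^2$ in total, so it gains nothing on average.
\end{proof}

\begin{remark}
From the initial state $z_K$, the construction needs no preamble. Every such game thus has a state from which an exact pure $M$-episodic equilibrium exists with $M\le n$.
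\end{remark}

\section{Approximation for Every Episode Length}\label{sec:every}

Two further difficulties arise when $M$ is prescribed and there is no preamble. First, the moves that lead from $s_0$ to the cycle are offered again in every episode. Second, the cycle length need not divide $M$. Several timetables may then have to run in parallel, and a deviator might collect bonuses from more than one of them. The proof chooses the cycle so that this cannot happen in the middle of an episode.

It uses the following classical fact \citep{Schwarz}. Let a strongly connected digraph have at most $n$ vertices, and let $\kappa$ be the greatest common divisor of its cycle lengths. Its vertices split into classes indexed modulo $\kappa$, and every edge raises the class by one. For all vertices $x,y$ and every $t\ge n^2$ congruent to $\mathrm{class}(y)-\mathrm{class}(x)$, there is a walk of length $t$ from $x$ to $y$.

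\begin{theorem}\label{thm:every}
Consider a two-agent turn-based deterministic game with $n$ states, rewards in $[0,1]$, and time-averaged utilities. For each initial state $s_0$ and each $M\ge1$, there is a pure $M$-episodic profile that is a $(9n^2/M)$-equilibrium from $s_0$.
\end{theorem}

\begin{proof}
Assume $M>9n^2$, since otherwise every profile qualifies. Write $g=(g^1,g^2)$ and compare such vectors componentwise.

\emph{Choice of the cycle.} Call a state $v$ \emph{accessible} if some walk from $s_0$ to $v$ has $g\le g(v)$ at all its states. The state $s_0$ is accessible. Choose an accessible $v$ maximizing $g^1+g^2$, and put $c=(c^1,c^2):=g(v)$. Along the walk that follows $\sigma$ from $v$, both components of $g$ are nondecreasing by \eqref{eq:plus}. Its states are therefore accessible, and maximality forces $g=c$ on all of them. The walk enters a simple cycle $C$. Enumerate $C$ periodically as $y_0,y_1,\ldots$, and let $u^i$ be agent $i$'s mean reward on it.

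Let $R$ be the set of states reachable from $s_0$ by walks inside $\{g\le c\}$. Let $Q$ be the strongly connected component containing $C$ in the state graph restricted to $R$. Apply the fact above to $Q$, numbering the classes so that $y_t$ has class $t\bmod\kappa$.

\emph{The profile.} For each $l\in\{0,\ldots,\kappa-1\}$, choose a walk $z^l_0,\ldots,z^l_M$ in $Q$, called \emph{track $l$}, as follows. It starts at $y_l$ and follows $\sigma$ for $M-n^2$ stages. In its last $n^2$ stages it travels to $y_{(l+M)\bmod\kappa}$, which lies in the required class. Thus each track ends where some track begins. Since $z^l_m$ has class $l+m$, distinct tracks occupy distinct states at each substage.

Next choose an \emph{entry walk}. It goes from $s_0$ to $Q$ inside $R$ in fewer than $n$ stages. It is then in the same class as one of the tracks, and it joins that track by $n^2$ further stages inside $Q$. Cut the entry walk at the first substage where it meets any track. It then prescribes actions only at substages below $2n^2$.

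At each state--substage pair on a track or on the entry walk, the profile takes the action of that walk. At every other pair it takes $\rho$. These prescriptions do not conflict.

Call the substages $2n^2\le m<M-n^2$ the \emph{window}, and let $T=M-3n^2$ be its length. Over any $T$ consecutive stages on $C$, agent $i$'s total reward is within $n$ of $Tu^i$. Without deviations, the play follows a track in every window. Agent $i$ therefore receives at least $Tu^i-n$ per episode.

\emph{Deviations.} Let agent $i$ deviate, and let $j$ be the other agent. Scheduled moves end in $R$. All other moves that can occur satisfy \eqref{eq:minus}. Hence $g^i\le c^i$ throughout the play. Within a window, scheduled moves preserve $g^i$, so $g^i$ is nonincreasing there.

We claim that the play meets at most one track during a window. Suppose it is at $z^l_m$ at substage $m$ and at $z^{l'}_{m'}$ at a later substage $m'$ of the same window. Both states have $g^i=c^i$, so $g^i=c^i$ in between. If some intermediate state had $g^j>c^j$, the first such state would be accessible and would have a larger value of $g^1+g^2$ than $v$. This is impossible, so the segment stays in $R$. It begins and ends in $Q$, and hence stays in $Q$. Its class rises by one per stage, which gives $l+m'\equiv l'+m'\pmod\kappa$. Thus $l=l'$.

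Apply Lemma~\ref{lem:window} on the window to the track that is met, or to any track if none is met. The deviator receives at most $Tu^i+n+4n^2$ in the window and at most $3n^2$ outside it. His gain per episode is at most $7n^2+2n\le9n^2$ on every possible play. Dividing by $M$ completes the proof.
\end{proof}

\begin{remark}
The bound involves neither $\delta^i$ nor a connectivity assumption. Once the two zero-sum systems \eqref{eq:opt} are solved, the construction requires only graph searches.
\end{remark}

\begin{remark}
Suppose in addition that the state graph is strongly connected and that $g^1,g^2$ are constant. Then $Q=S$. In the last $n^2$ substages, prescribe at every state an action from which the appropriate track start can be reached on time, whenever one exists. Let the tracks follow this rule, and omit the entry walk. Play from any state and substage then joins a track. The same estimates show that this single profile is a $(9n^2/M)$-equilibrium from every state and substage. Theorem~\ref{thm:chance} shows that some additional assumption is needed for this stronger property.
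\end{remark}

\section{Impossibility Results}\label{sec:limits}

All utilities in this section are time-averaged, and rewards are integers for readability. The Big Match \citep{BF} already shows that simultaneous moves cannot be allowed in Theorem~\ref{thm:every}. The examples below concern the size of the clock, the number of agents, and determinism. They share one device: an agent who can delay the play can choose the substage at which another agent must act.

\begin{theorem}\label{thm:period}
For each $L\ge1$, there is a two-agent turn-based deterministic game with fewer than $290L$ states and rewards in $\{-1,0,1\}$ that has the following property. If $M\le L$ and $\epsilon<1/24$, then no pure $(K,M)$-episodic profile is an $\epsilon$-equilibrium from any state, whatever $K$ is.
\end{theorem}

\begin{proof}
Put $\ell=48L$. The agents take turns. On his turn, an agent selects a short route of $\ell$ stages or a long route of $2\ell$ stages. He then spends between $1$ and $L$ stages, as he wishes, in a delay line with zero rewards. The play then reaches the opponent's decision state. This requires $2(3\ell-1+L)<290L$ states.

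A route pays zero to the agent who selects it and $\pm1$ per stage to the other. The sign is positive on agent $1$'s long route and on agent $2$'s short route, and negative on the other two. A round consists of one turn of each agent. If delays are ignored, a round with route lengths $\alpha\ell$ and $\beta\ell$ for agents $1$ and $2$ has the mean rewards $u(\alpha,\beta)$ below:
\[
\begin{array}{c|cc}
&\beta=1&\beta=2\\\hline
\alpha=1&(1/2,\,-1/2)&(-2/3,\,-1/3)\\
\alpha=2&(1/3,\,2/3)&(-1/2,\,1/2)
\end{array}
\]
In every cell, one agent gains $1/6$ by switching routes. Delays change each mean by at most $2L/(2\ell)=1/48$.

Fix a pure $(K,M)$-episodic profile with $M\le L$, and let $B^i$ be agent $i$'s best-response utility. Consider any round of its play that starts after stage $K$, with routes $(\alpha,\beta)$. Using his delay line, agent $1$ can make agent $2$ decide at the same substage in all later rounds, and so choose $\beta$ forever. Thus $B^1\ge\max_{\alpha'}u^1(\alpha',\beta)-1/48$. The analogous bound holds for agent $2$. Hence $B^1+B^2$ exceeds the sum of the actual mean rewards in this round by at least $1/6-4/48=1/12$. This holds for every late round, so $B^1+B^2\ge U^1+U^2+1/12$.
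\end{proof}

The next example builds on the stopping loop of \citep{SV} and on the three-person game without pure stationary equilibrium of \citep{BGMOV}. Additional loops are used to defeat both randomization and the clock.

\begin{theorem}\label{thm:three}
There is a three-agent turn-based deterministic game with nine states and a given initial state such that, for $\epsilon<1/7$ and every $M$, no $M$-episodic profile, pure or randomized, is an $\epsilon$-equilibrium.
\end{theorem}

\begin{proof}
The game starts at $\st A$. Rewards depend only on the state, and the controller selects a successor:
\[
\begin{array}{c|c|l|c}
\text{state}&\text{controller}&\text{successors}&(r^1,r^2,r^3)\\\hline
\st A&1&\st B,\st C&(0,0,0)\\
\st B&2&\st O,\st D&(0,0,0)\\
\st C&3&\st X,\st D&(6,-5,2)\\
\st D&2&\st Y,\st E&(-2,3,2)\\
\st E&1&\st E,\st D,\st F&(-2,3,2)\\
\st F&2&\st F,\st C&(6,-5,2)
\end{array}
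\]
The states $\st X,\st O,\st Y$ are absorbing, with rewards $(0,3,1)$, $(1,2,2)$, $(2,1,0)$.

Fix an $M$-episodic $\epsilon$-equilibrium. Let $x,o,y,p,q$ be the expected long-run fractions of time in $\st X$, $\st O$, $\st Y$, $\{\st D,\st E\}$, $\{\st C,\st F\}$. They sum to one, and
\[
U^1=o+2y-2p+6q,\qquad U^2=3-o-2y-8q,\qquad U^3=x+2(o+p+q).
\]
Let $\tau$ be the strategy of agent $1$ that moves from $\st A$ to $\st C$ and always from $\st E$ to $\st F$. Under $\tau$, an unabsorbed play spends asymptotically at least half its time in $\{\st C,\st F\}$. So $\tau$ yields at least $2$ unless the play ends in $\st X$, where it yields $0$.

\emph{Case 1: agent $3$ moves to $\st X$ with probability zero at every substage.} Then $x=0$ and $U^1\ge2-\epsilon$. Let $\theta\ge o$ be the probability of the initial move to $\st B$. Agent $2$ obtains $1+\theta$ by absorbing at his first opportunity. Therefore
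\[
3-2(p+q)=U^1+U^2\ge3+\theta-2\epsilon .
\]
It follows that $\theta\le2\epsilon$ and $U^3\le4\epsilon$. Agent $3$ obtains at least $1-\theta$ by always moving to $\st X$. Hence $1-2\epsilon\le5\epsilon$, so $\epsilon\ge1/7$.

\emph{Case 2: agent $3$ moves to $\st X$ with positive probability at some substage.} Let agent $2$ never absorb, and let him wait at $\st F$ so as to reach $\st C$ at that substage. Almost surely the play then ends in $\st X$ or eventually remains in $\{\st D,\st E\}$. Either way he obtains $3$. Hence $o+2y+8q\le\epsilon$, and so $U^1\le\epsilon-2p$. The strategy $\tau$ gives $U^1\ge-\epsilon$, so $p\le\epsilon$. We conclude that
\[
U^1\le\epsilon,\qquad U^3\le1+o+p+q\le1+2\epsilon .
\]
If agent $2$ moves to $\st Y$ with probability zero at every substage, then agent $3$ obtains $2$ by never moving to $\st X$. This forces $\epsilon\ge1/3$. Otherwise, let agent $1$ move to $\st B$ and, from $\st E$, always return to $\st D$ at a substage where $\st Y$ has positive probability. The play ends in $\st O$ or $\st Y$ almost surely, and he obtains at least $1$. This forces $\epsilon\ge1/2$.
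\end{proof}

The last example combines the six-cycle of \citep{BEGM12}, which has no pure stationary equilibrium valid from all states, with the stopping loop of \citep{SV}.

\begin{theorem}\label{thm:chance}
There are a two-agent turn-based deterministic game and an $\epsilon>0$ such that, for every $M$, no $M$-episodic profile, pure or randomized, is an $\epsilon$-equilibrium from all initial states simultaneously. Moreover, some two-agent turn-based SG, whose only random transition occurs at the first stage, has no episodic $(\epsilon/7)$-equilibrium from its initial state.
\end{theorem}

\begin{proof}
\emph{The game.} Agent $1$ controls the decision states $v_1,v_3,v_5$, and agent $2$ controls $v_2,v_4,v_6,w$. Six absorbing states are identified with their reward vectors:
\[
Z_1=(2,0),\quad Z_2=(3,4),\quad Z_3=(1,5),\quad Z_4=(0,2),\quad Z_5=(4,1),\quad Z_6=(5,3).
\]
At $v_k$ with $k\ne5$, the controller stops at $Z_k$ or continues to $v_{k+1}$, with indices modulo $6$. At $v_5$, agent $1$ continues to $v_6$ or moves to $w$. At $w$, agent $2$ stops at $Z_5$ or returns to $v_5$.

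Each decision state is entered through its own \emph{corridor} of two states. Agent $1$ controls the first and agent $2$ the second, and each may wait or advance. Waiting by agent $1$ pays $(-6,5)$. Every other move from a nonabsorbing state pays $(5,-6)$. All reward vectors satisfy
\begin{equation}\label{eq:feasible}
r^1+2r^2\le11 .
\end{equation}

Suppose that, for arbitrarily small $\epsilon$, some episodic profile is an $\epsilon$-equilibrium from the entrances of all seven corridors. Agent $1$ secures $0$ by never waiting. Agent $2$ secures $0$ by never waiting and always stopping. An agent who waited forever in a corridor would get $-6$. Thus, for small $\epsilon$, each corridor state is left with positive probability at some substage, and hence almost surely from every substage.

Let $U_k$ be the utility vector from the entrance of the corridor of $v_k$ at substage $0$. Let $B_k$ be the vector of best-response utilities there, so that $B^i_k-\epsilon\le U^i_k\le B^i_k$. Since either agent can wait in the corridor, $B_k$ is the same for every starting substage.

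\emph{The states $v_k$, $k\neq5$.} If $p$ is the probability of stopping at the first visit to $v_k$, then componentwise
\[
U_k\le pZ_k+(1-p)B_{k+1}\le B_k .
\]
The second inequality holds because an agent may comply until the next corridor and respond optimally from there. The controller $i$ also has $B^i_k\ge\max\{Z^i_k,B^i_{k+1}\}$. Let $\epsilon\to0$ along a subsequence on which each $B_k$, and hence $U_k$, converges to some $W_k$. We obtain the following rule:
\begin{quote}
$(*)$ For $k\ne5$, if the controller of $v_k$ strictly prefers one of $Z_k$ and $W_{k+1}$, then $W_k$ equals that vector.
\end{quote}

\emph{The state $v_5$.} Agent $1$ obtains at least $4$ by never waiting and always moving to $w$. He may also continue to $v_6$. So $B_5^1\ge\max\{4,B_6^1\}$. Passing to a further subsequence, one of the following cases holds throughout.

\emph{Case 1: agent $1$ continues to $v_6$ with probability zero at every substage.} The play from the corridor of $v_5$ ends in $Z_5$ or is never absorbed, the latter with some probability $q$. Agent $2$ can secure $1$, so $5-6q=U_5^1+U_5^2\ge5-2\epsilon$. Hence $W_5=Z_5$. Rule $(*)$ gives in turn
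\[
W_4=Z_4,\qquad W_3=W_2=Z_3,\qquad W_1=Z_1,\qquad W_6=Z_6.
\]
This contradicts $W_5^1\ge W_6^1$.

\emph{Case 2: agent $1$ continues with positive probability at some substage.} Agent $2$ can always return from $w$ and enter $v_5$ at that substage. He then reaches the corridor of $v_6$ almost surely, so $B_5^2\ge B_6^2\ge3$. Thus $B_5\ge B_6$ componentwise, and $\Sigma:=B_5^1+B_5^2\ge7$. Let $q$ be the probability that the play from the corridor of $v_5$ never reaches that of $v_6$. On this event the two average rewards sum to at most $5$. Therefore
\[
\Sigma-2\epsilon\le U_5^1+U_5^2\le(1-q)\Sigma+5q,
\]
which gives $q\le\epsilon$. Hence $U_5\le B_6+O(\epsilon)$ componentwise, and so $W_5=W_6$. This vector has first coordinate at least $4$. By \eqref{eq:feasible}, its second coordinate lies in $[3,7/2]$. Rule $(*)$ gives $W_3=W_4=W_5$, and then $W_2=W_1=W_6=Z_2$. This contradicts $W_6^1\ge4$ and proves the first assertion.

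For the second, add an initial state that moves uniformly at random to the seven entrances. A deviator may condition on this draw. An episodic $(\epsilon/7)$-equilibrium of the new game, with its clock shifted by one, would therefore be an $\epsilon$-equilibrium from every entrance.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In two-agent turn-based deterministic games with a given initial state, equilibrium requires no memory of past play. A clock with at most as many values as there are states supports an exact pure equilibrium. For time-averaged utilities, episodes of any length $M$ support a pure equilibrium with error $O(1/M)$. Approximate episodic equilibria can disappear when there is a third agent or a single random transition.

Two questions about the two-agent deterministic class are not settled here. The first is whether an exact episodic equilibrium always exists from a given state without a preamble. The second is whether randomization permits a shorter clock, since Theorem~\ref{thm:period} concerns pure strategies only.

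\end{document}
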